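# A sharp threshold for exact inference on randomly perturbed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference in structured prediction is NP-hard, even on graphs of bounded degree. Bello and Honorio (2019) proposed to help it by adding noisy pairwise measurements along an Erdős–Rényi graph. We determine how many such measurements are needed to make inference tractable in every binary Markov random field of maximum degree $\Delta$. If each measurement is flipped with probability $p$, the threshold for the average degree of the added graph is
$$\frac{\log\Delta}{(\sqrt{1-p}-\sqrt p)^2},$$
to leading order as $\Delta\to\infty$. Above it, the posterior can be sampled in polynomial time, whatever the potentials and the expansion of the graph. In particular, exact recovery is efficient whenever it is statistically possible. Below it, sampling requires exponential time under the randomized Exponential Time Hypothesis, and is NP-hard when $\Delta$ is a power of the number of nodes.

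## 1 Introduction

A structured predictor assigns labels jointly to the nodes of a graph $G=(V,E)$, using a score that is a sum of local potentials. For $n$ binary labels, the basic example is
$$f(y)=\tfrac12\,y^\top Xy+c^\top y,\qquad y\in\{\pm1\}^n, \tag{1}$$
where $X$ is supported on $E$. Inference means maximizing $f$, or sampling from the distribution that $f$ defines. The classical exact algorithms need a special graph, such as one of small treewidth, or special potentials, such as submodular ones.

Globerson et al. (2015) studied (1) when $X$ and $c$ are noisy observations of a ground truth $y^*$. For that model, Bello and Honorio (2019) proved that a semidefinite program recovers $y^*$ on good expanders, and Zheng and Honorio (2026) gave guarantees for a spectral method. To handle bad expanders, Bello and Honorio used the smoothed model of Krivelevich et al. (2015): they added measurements along a random graph of average degree $\varepsilon=\log^8n$.

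At that density the original graph is no longer needed. Put
$$I=(\sqrt{1-p}-\sqrt p)^2 .$$
The random edges alone determine $\pm y^*$ once $\varepsilon$ passes $(\log n)/I$, and not before (Abbe et al., 2014; Hajek et al., 2016). The question left open is whether a much sparser perturbation can remove the *computational* difficulty of using $G$.

We show that it can, and we locate the threshold. It is the recovery threshold above with $n$ replaced by the maximum degree $\Delta$ of $G$. For every fixed $\xi\in(0,1]$ and all large $\Delta$:

* At $\varepsilon=(1+\xi)(\log\Delta)/I$, the posterior of every binary Markov random field on $G$ can be sampled in polynomial time (Theorem 1). There is no condition on the signs or sizes of the potentials.
* At $\varepsilon\le(1-\xi)(\log\Delta)/I$, this is impossible under standard worst-case assumptions, already for scores of the form (1) (Theorem 2).

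For example, consider any bounded-degree instance of (1) whose maximizer is unique up to sign. It is solved exactly from $O(n)$ random measurements of that maximizer, even though a constant fraction of the nodes receive none.

The sharp computational thresholds of Weitz (2006) and Sly (2010) concern the strength of the potentials, which plays no role here. Helmuth et al. (2023) sample Ising models whose random fields are large compared with the couplings. Zhang and Gopalakrishnan (2025) show that weak noise on a finite-temperature Gibbs state can be undone locally. El Alaoui (2021) uses extra pairwise measurements for approximate recovery on lattices. For worst-case instances, Cohen-Addad et al. (2024) and Ghoshal et al. (2024) obtain approximation guarantees from noisy advice about an optimum, while Makarychev et al. (2014) obtain exact solutions under a stability condition that grows with $n$. We know of no earlier sharp threshold for inference with unrestricted potentials.

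Our algorithm solves linear programs over locally consistent distributions (see Wainwright and Jordan, 2008). Its analysis applies the disagreement-cluster argument of van den Berg (1993) to such families, which need not come from any global distribution. Linear programs for Gibbs marginals appear in Moitra (2019) and in Cho and Sun (2023). In the lower bound, simulating advice at a small exponential cost follows Ghoshal et al. (2024), and hiding a variable in random shares is an idea from private circuits (Ishai et al., 2003).

## 2 Notation and Problem Formulation

Logarithms are natural, and TV denotes total variation distance. The graph $G$ has $n$ nodes and maximum degree at most $\Delta$. A *score* is a function $f(y)=\sum_Q f_Q(y_Q)$ on $\{\pm1\}^V$, where each $Q$ is a clique of $G$ and each $f_Q$ is given by a table of rational numbers.

**Definition 1 (Perturbed model).** The prior $\pi$ is either proportional to $e^{f}$, or uniform on the maximizers of $f$. We call the second case *zero temperature*. Draw $y^*\sim\pi$. Independently, draw a set $R$ that contains each pair of nodes independently with probability $\varepsilon/n$. For $\{i,j\}\in R$ let $A_{ij}=y_i^*y_j^*z_{ij}$, where the $z_{ij}$ are independent signs equal to $-1$ with probability $p\in(0,\frac12)$. All other entries of the symmetric matrix $A$ are zero.

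A pair in $R$ receives its own measurement even if it also lies in $E$. Given $f$ and $A$, the task is to sample from the posterior
$$\nu(y)\propto\pi(y)\exp\Big(t\sum_{i<j}A_{ij}y_iy_j\Big),\qquad t=\tfrac12\log\tfrac{1-p}{p}.$$

Let $H=(V,E\cup R)$. For $S\subseteq V$, we write:

* $N[S]$ for $S$ together with its neighbors in $H$;
* $\partial_GS$ for the nodes outside $S$ that have a $G$-neighbor in $S$;
* $d(S)$ for the number of edges of $R$ that leave $S$;
* $y^S$ for $y$ with the labels in $S$ negated.

The posterior satisfies the *balance equations*
$$\nu(y)=r_S(y)\,\big(\nu(y)+\nu(y^S)\big), \tag{2}$$
where $r_S(y)\in[0,1]$ is computable from $y_{N[S]}$. To see this, let $\alpha=f(y)-f(y^S)$ and $\beta=2t\sum_{i\in S,j\notin S}A_{ij}y_iy_j$, and take $r_S(y)=1/(1+e^{-\alpha-\beta})$. At zero temperature, take $r_S(y)$ to be $1$, $0$ or $1/(1+e^{-\beta})$ according as $\alpha$ is positive, negative or zero.

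## 3 On Exact Inference Above the Threshold

Fix $p$, $\xi\in(0,1]$ and an integer $k\ge1$. Throughout this section,
$$\varepsilon=(1+\xi)\frac{\log\Delta}{I},\qquad \Delta_0\le\Delta\le n,\qquad\delta=n^{-k-1},$$
where $\Delta_0=\Delta_0(p,\xi)$ is a large constant and $n$ is large. Since $\Delta$ is only an upper bound on the degree, enlarging it covers denser perturbations and graphs of smaller degree.

The first stage builds, for each small connected set, a test that the true labeling passes and its negation fails. The second stage shows that these tests and the equations (2) determine the posterior marginals.

### 3.1 First Stage

As in Abbe et al. (2016), we split the measurements. Put each edge of $R$ into $R_1$ with probability $\varepsilon_1/\varepsilon$, and otherwise into $R_2$. Let $A^{(1)}$ and $A^{(2)}$ be the two measurement matrices. The next lemma follows the method of Guédon and Vershynin (2016) and is proved in Appendix A.1.

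**Lemma 1.** *For every $\eta>0$ there is a constant $\varepsilon_1=\varepsilon_1(p,\eta)$ with the following property. From $A^{(1)}$ one can compute in polynomial time a labeling $g$ that, with probability at least $1-e^{-n}$, differs from $y^*$ or from $-y^*$ in at most $\eta n$ nodes.*

Choose $\eta\le\frac14$ so small that
$$(1-2\eta)I-2\eta e^{2t}\ge(1-\xi/8)I .$$
Then choose $\Delta_0$ so that $\varepsilon_1\le\xi\varepsilon/8$, $\varepsilon\le\Delta$ and $\Delta^{\xi/4}\ge8$.

Let $\mathcal G$ be the event that Lemma 1 succeeds and that all degrees in $R_1$ are at most $\sqrt n$. It fails with probability $n^{-\omega(1)}$. On $\mathcal G$, let $s$ be the sign for which $g$ is close to $sy^*$. Define
$$T_S(y)=\sum_{i\in S,\ j\notin S}A^{(2)}_{ij}y_ig_j,\qquad a_v=\sum_jA^{(2)}_{vj}g_j,\qquad\hat y_v=\operatorname{sign}(a_v),$$
with $\operatorname{sign}(0)=1$. The test $T_S$ is an odd function of $y_S$.

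For an integer $L$, let $\mathcal S$ be the family of nonempty connected sets of $H$ with at most $L$ nodes, and let $M=\sum_{S\in\mathcal S}2^{|S|+d(S)}$.

**Lemma 2.** *There are integers $L\le L'=O(\log n)$ and a number $B$, with $B$ and $\Delta^{L'}$ bounded by polynomials in $n$, such that:*

1. *$P(M>B)\le\delta$.*
2. *$\mathbb E\big[\mathbf 1_{\mathcal G}\cdot\#\{S\in\mathcal S:|S|=L,\ sT_S(y^*)\le0\}\big]\le\delta$.*
3. *With probability at most $\delta/B$, the event $\mathcal G$ holds and, for some $S\in\mathcal S$, the labelings $\hat y$ and $sy^*$ differ in at least $L'$ nodes of $\partial_GS$.*

*Proof.* We first count connected sets. A connected set of size $j$ is the image of one of at most $4^j$ rooted plane trees. The root has $n$ possible images. For each further node, the probabilities that the required edge lies in $H$ sum to at most $\Delta+\varepsilon\le2\Delta$. Distinct pairs are independent, so
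$$\sum_{|S|=j}P(S\text{ is connected in }H)\le n(8\Delta)^j. \tag{3}$$

Next, condition on values of $y^*$ and $A^{(1)}$ for which $\mathcal G$ holds. Each pair outside $R_1$ then lies in $R_2$ independently, with some probability $\rho\ge(\varepsilon-\varepsilon_1)/n$. Fix a set $U$ with $|U|\le\sqrt n$. Let $\Sigma$ be either $sT_U(y^*)$ or $s\sum_{v\in U}y_v^*a_v$.

The expectation of $e^{-t\Sigma}$ factors over the pairs that meet $U$. A pair $\{i,j\}\notin R_1$ with $i\in U$, $j\notin U$ and $g_j=sy_j^*$ contributes
$$1-\rho+\rho\big((1-p)e^{-t}+pe^t\big)=1-\rho I .$$
There are at least $(1-2\eta)n|U|$ such pairs. Each of the at most $2\eta n|U|$ others contributes at most $1+\rho e^{2t}$. Therefore
$$P(\Sigma\le0)\le\exp\big(-(1-\xi/8)^2I\varepsilon|U|\big)\le\Delta^{-(1+\xi/2)|U|}. \tag{4}$$

Let $L$ be the least integer with $\Delta^{-\xi L/4}\le\delta/n$. Whether $S$ is connected depends only on pairs inside $S$, and $T_S$ involves none of them. So (3) and (4) bound the expectation in part 2 by $n(8\Delta^{-\xi/2})^L\le\delta$.

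The variable $d(S)$ is also independent of the pairs inside $S$, and $\mathbb E\,2^{d(S)}\le e^{\varepsilon|S|}$. Hence $\mathbb EM\le2n(16\Delta e^\varepsilon)^L$. Define $B$ to be this bound divided by $\delta$. Part 1 is then Markov's inequality.

For part 3, let $L'\ge L$. The set $\partial_GS$ has at most $(e\Delta)^{L'}$ subsets $U$ of size $L'$. If $\hat y$ and $sy^*$ differ throughout $U$, then $s\sum_{v\in U}y_v^*a_v\le0$, and this event involves no pair inside $S$. By (3) and (4), the probability in part 3 is at most
$$2n(8\Delta)^L\,\Delta^{-\xi L'/4}.$$
Take the least $L'\ge L$ that makes this at most $\delta/B$.

Finally, $\Delta\le n$ and $e^\varepsilon=\Delta^{(1+\xi)/I}$. So $\Delta^L$, $B$ and $\Delta^{L'}$ are all polynomially bounded. ∎

### 3.2 Second Stage

**Definition 2 (Local law).** A *local law* $\mu$ assigns to each $S\in\mathcal S$ a probability distribution $\mu_S$ on $\{\pm1\}^{N[S]}$, such that $\mu_S$ is the marginal of $\mu_{S'}$ whenever $S\subseteq S'$. It *respects* a partial labeling $\tau\in\{\pm1\}^F$ if every $\mu_S$ is supported on labelings that agree with $\tau$.

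**Definition 3 (Defect).** Let $e_\mu(S,x)=\mu_S(x)-r_S(x)\big(\mu_S(x)+\mu_S(x^S)\big)$. The *defect* of $\mu$ relative to $F$ is
$$J_F(\mu)=\sum_{\substack{S\in\mathcal S\\ S\cap F=\emptyset}}\ \sum_x|e_\mu(S,x)|\ +\sum_{\substack{S\in\mathcal S\\|S|=L}}\mu_S(T_S\le0).$$

The first sum measures violations of (2), and the second counts failed tests. The following deterministic lemma is the main step. It says that all local laws of small defect have nearly the same marginals.

**Lemma 3.** *If the local laws $\mu$ and $\mu'$ respect the same $\tau\in\{\pm1\}^F$, then for every node $v$,*
$$\big|\mu_{\{v\}}(x_v=1)-\mu'_{\{v\}}(x_v=1)\big|\le J_F(\mu)+J_F(\mu').$$

*Proof.* We explore the cluster of $v$ on which two independent samples disagree. For $S\in\mathcal S$ containing $v$, and $C\subseteq N[S]\setminus S$, put
$$W(S,C)=\mathbb E_{(x,x')\sim\mu_S\otimes\mu'_S}\Big[x_v\,\mathbf 1\{x_S=-x'_S,\ x_C=x'_C\}\Big].$$
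The difference to be bounded is $W(\{v\},\emptyset)$.

Suppose that $|S|<L$, and let $u$ be the first node of $N[S]\setminus(S\cup C)$. The two samples either agree or disagree at $u$. By consistency of marginals,
$$W(S,C)=W(S,C\cup\{u\})+W(S\cup\{u\},C).$$
Apply this identity repeatedly, starting from $(\{v\},\emptyset)$. It writes the difference as a sum over terminal pairs $(S,C)$, in which either $|S|=L$ or $C=N[S]\setminus S$. No set $S$ occurs in two terminal pairs. Indeed, two branches separate at some node $u$, which then belongs to $S$ on one branch and to $C$ on the other.

Suppose first that $|S|=L$. Since $T_S$ is odd, $x_S=-x'_S$ forces $T_S(x)\le0$ or $T_S(x')\le0$. Hence
$$|W(S,C)|\le\mu_S(T_S\le0)+\mu'_S(T_S\le0).$$

Otherwise $C=N[S]\setminus S$, and the event in $W(S,C)$ is $x'=x^S$. This event is impossible if $S$ meets $F$. If $S$ does not meet $F$, we pair $x$ with $x^S$ to get
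$$W(S,C)=\sum_{x:\,x_v=1}\big[\mu_S(x)\mu'_S(x^S)-\mu_S(x^S)\mu'_S(x)\big].$$
Write $m=\mu_S(x)+\mu_S(x^S)\le1$, and define $m'$ likewise. The bracket equals
$$\mu_S(x)\,m'-\mu'_S(x)\,m=e_\mu(S,x)\,m'-e_{\mu'}(S,x)\,m .$$
Its absolute value is therefore at most $|e_\mu(S,x)|+|e_{\mu'}(S,x)|$. Summing over the terminal pairs proves the lemma. ∎

To keep the number of variables polynomial, we restrict the supports. Let $\mathcal A_S$ be the set of labelings of $N[S]$ that differ from $\hat y$ in fewer than $L'$ nodes of $\partial_GS$. Then $\sum_{S}|\mathcal A_S|\le M(e\Delta)^{L'}$. For $\tau\in\{\pm1\}^F$, consider
$$\min_\mu\ J_F(\mu)\quad\text{subject to}\quad\mu\text{ is a local law respecting }\tau,\quad\operatorname{supp}\mu_S\subseteq\mathcal A_S\ \text{ for all }S. \tag{5}$$
When $M\le B$, this is a linear program of polynomial size. We fix a deterministic solver for it.

**Algorithm.**

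1. Run the first stage and enumerate $\mathcal S$. If $M$ exceeds $B$, stop and output any labeling.
2. Define a distribution $q^+$ by labeling the nodes in order. Given the labels $\tau$ chosen so far, solve (5) and draw the next label from its marginal in the solution. Use a fair coin if (5) is infeasible. Define $q^-$ in the same way with $(-g,-\hat y)$ in place of $(g,\hat y)$.
3. Draw $m=n^k$ independent labelings from $q=\frac12(q^++q^-)$. Output one of them, with probability proportional to $\nu(y)/q(y)$.

The value $q(y)$ is obtained by solving $2n$ linear programs, and step 3 needs $\nu$ only up to normalization. At zero temperature we treat the best sampled score as the maximum. This gives the correct weights whenever some sample is a true maximizer. Exponentials are evaluated to exponentially small error, which affects the bounds below by $2^{-\Omega(n)}$. Note that Lemma 3 holds for any values of $r_S(x)$.

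**Theorem 1.** *Fix $p\in(0,\frac12)$, $\xi\in(0,1]$ and $k\ge1$. Let $\Delta_0(p,\xi)\le\Delta\le n$ and $\varepsilon=(1+\xi)(\log\Delta)/I$. For every score on a graph of maximum degree at most $\Delta$, and for either prior, the law $\hat\nu$ of the algorithm's output given $A$ satisfies*
$$\mathbb E\,\mathrm{TV}(\hat\nu,\nu)=O(n^{-k}).$$
*The running time is polynomial in the input size, with an exponent that depends only on $p$, $\xi$ and $k$.*

*Proof.* Fix $A$ and its split, and assume $M\le B$. The split is independent of $y^*$ given $A$, so $\nu$ is still the conditional law of $y^*$. Let
$$\Omega^+=\{y:\ g^\top y\ge n/2,\ \ y_{N[S]}\in\mathcal A_S\text{ for all }S\in\mathcal S\},\qquad\Omega^-=-\Omega^+ .$$
Let $\Omega^0$ contain all other labelings, and let $\nu^\pm=\nu(\cdot\mid\Omega^\pm)$. Terms conditioned on null events are omitted below.

**The true conditional laws have small defect.** For $\tau\in\{\pm1\}^F$, let $\Omega_\tau=\{y\in\Omega^+:y_F=\tau\}$. The marginals of $\nu(\cdot\mid\Omega_\tau)$ form a feasible point $\mu^\tau$ of (5).

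Fix $S\in\mathcal S$ disjoint from $F$. The expression $e_\mu(S,x)$ is linear in $\mu$, so it makes sense for any finite measure on labelings. For such a measure, $\sum_x|e(S,x)|$ is at most twice the total mass. By (2), it vanishes for the restriction of $\nu$ to any set that is closed under $y\mapsto y^S$.

Now close $\Omega_\tau$ under this map. Every added labeling agrees with $\tau$. It also lies in $\Omega^0$, because $L$ flips cannot lead from $\Omega^+$ to $\Omega^-$. Since $|\mathcal S|\le B$,
$$\nu(\Omega_\tau)\,J_F(\mu^\tau)\le2B\,\nu(\Omega^0,\ y_F=\tau)+\sum_{|S|=L}\nu(\Omega_\tau,\ T_S\le0). \tag{6}$$
Here and below, sums over $S$ range over $\mathcal S$.

**Sequential sampling is accurate.** A solution of (5) has defect at most $J_F(\mu^\tau)$. By Lemma 3, its marginals are within $2J_F(\mu^\tau)$ of the true ones. Couple $q^+$ and $\nu^+$ node by node. At each of the $n$ steps, the chance of a first disagreement is at most the average of $2J_F(\mu^\tau)$ over $\tau\sim\nu^+$. Summing (6) over $\tau$, and arguing in the same way for $q^-$, gives
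$$\nu(\Omega^\pm)\,\mathrm{TV}(q^\pm,\nu^\pm)\le2n\Big(2B\,\nu(\Omega^0)+\sum_{|S|=L}\nu(\Omega^\pm,\ \pm T_S\le0)\Big). \tag{7}$$

Put $\zeta=\nu(\Omega^0)+\sum_\pm\nu(\Omega^\pm)\,\mathrm{TV}(q^\pm,\nu^\pm)$. Averaging a posterior probability over the data gives the probability of the same event for $y^*$. On $\mathcal G$ we have $s\,g^\top y^*\ge n/2$, so part 3 of Lemma 2 yields
$$\mathbb E\,\nu(\Omega^0)\le\delta/B+n^{-\omega(1)}.$$
Also on $\mathcal G$, the event $y^*\in\Omega^\pm$ implies $s=\pm1$. So part 2 yields
$$\mathbb E\Big[\mathbf 1_{M\le B}\sum_\pm\sum_{|S|=L}\nu(\Omega^\pm,\ \pm T_S\le0)\Big]\le\delta+B\,n^{-\omega(1)}.$$
With (7), these bounds give $\mathbb E[\mathbf 1_{M\le B}\,\zeta]=O(n\delta)=O(n^{-k})$.

**Resampling combines the two signs.** By the definition of $\zeta$, we have $\sum_y(\nu(y)-2q(y))_+\le\zeta$. So the set $\{\nu>4q\}$ has $\nu$-mass at most $2\zeta$.

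Let $w=\nu/q$, and note that $\mathbb E_qw\le1$. Let $y^{(1)},\dots,y^{(m)}$ be the samples in step 3. If $0<\nu(y)\le4q(y)$, then by Jensen's inequality $y$ is output with probability
$$m\,\nu(y)\ \mathbb E\Big[\frac1{w(y)+\sum_{i=2}^mw(y^{(i)})}\Big]\ge\frac{m}{m+3}\,\nu(y).$$
The output is therefore within $2\zeta+3/m$ of $\nu$ in total variation. Averaging, and adding $P(M>B)\le\delta$, completes the proof. ∎

**Remark 1.** The potentials enter (5) only through the numbers $r_S(x)$, and these cancel in the proof of Lemma 3. This is why no bound on their strength is needed.

## 4 On Hardness Below the Threshold

The randomized Exponential Time Hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $m$ variables in time $O(e^{cm})$. We use a standard consequence of sparsification (Impagliazzo et al., 2001) and linear-size reductions (Papadimitriou and Yannakakis, 1991). There is a constant $b$ such that Max-Cut on graphs with $n_0$ nodes and maximum degree at most $b$ is NP-hard. Under ETH it has no bounded-error algorithm running in time $O(e^{c_0n_0})$, for some $c_0>0$.

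Let $\Gamma$ be such a graph, and let $n\ge n_0\Delta$. We encode each variable of $\Gamma$ as the sum of a block of labels. Let $D$ be the largest odd integer not exceeding $\Delta/(b+1)$. Take $n_0$ disjoint blocks of $D$ nodes, and leave the other nodes isolated. Let $u_i(y)$ be the sum of the labels in block $i$, and define
$$f(y)=-b\sum_iu_i(y)^2-\sum_{\{i,j\}\in\Gamma}u_i(y)u_j(y). \tag{8}$$
Up to an additive constant, this is (1) with $c=0$ and with entries of $X$ in $\{0,-1,-2b\}$. Its graph has maximum degree at most $\Delta$.

Each $u_i$ is odd. With $\sigma_i=\operatorname{sign}(u_i)$, we have
$$|u_iu_j-\sigma_i\sigma_j|=|u_iu_j|-1\le\tfrac12(u_i^2-1)+\tfrac12(u_j^2-1).$$
It follows that
$$-f(y)\ge bn_0+\sum_{\{i,j\}\in\Gamma}\sigma_i\sigma_j+\frac b2\sum_i(u_i^2-1),$$
with equality when $u=\sigma$. So $y$ maximizes $f$ exactly when $u(y)\in\{\pm1\}^{n_0}$ is a maximum cut of $\Gamma$.

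For $\sigma\in\{\pm1\}^{n_0}$, let $P_\sigma$ be the law of $A$ when $y^*$ is uniform subject to $u(y^*)=\sigma$. Let $\bar P$ be the average of $P_\sigma$ over all $\sigma$. One can sample $\bar P$ without knowing a maximum cut. The next lemma shows that the measurements reveal little about $\sigma$.

**Lemma 4.** *Fix $p$ and $\xi\in(0,1]$. If $\Delta$ is large enough and $\varepsilon\le(1-\xi)(\log\Delta)/I$, then $\mathrm{KL}(P_\sigma\|\bar P)\le n_0\Delta^{-\xi/7}$ for every $\sigma$.*

*Proof.* Let $\gamma=\xi I/8$, and fix a set $K$ consisting of $\lceil\gamma D\rceil$ nodes from each block. Call $v\in K$ *hidden* if no edge of $R$ joins it to $K$ and exactly half of its measurements are flipped. The hidden set depends only on $(R,z)$, so it is independent of $y^*$.

Negating the noise on all edges at a hidden node preserves the probability of $(R,z)$, and it preserves the hidden set. Hence, given $R$ and the hidden set, the law of $A$ depends on $y^*$ only through the labels that are not hidden.

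Let $\lambda_i^\pm$ be the law of these visible labels in block $i$ when the block sum is $\pm1$. The blocks are independent under both $P_\sigma$ and $\bar P$. By data processing,
$$\mathrm{KL}(P_\sigma\|\bar P)\le\sum_i\mathbb E\,\mathrm{KL}\Big(\lambda_i^{\sigma_i}\,\Big\|\,\frac{\lambda_i^++\lambda_i^-}2\Big)\le\sum_i\mathbb E\,\mathrm{TV}(\lambda_i^+,\lambda_i^-). \tag{9}$$
The last step bounds KL by the $\chi^2$-divergence, which here equals $\sum\frac{(\lambda_i^+-\lambda_i^-)^2}{2(\lambda_i^++\lambda_i^-)}$.

**A few hidden nodes conceal a block sum.** Suppose a block has $h$ hidden nodes, so that $h\le D/2$. Under $\lambda^\pm$, a visible pattern with sum $w$ has probability
$$\binom{h}{(h\pm1-w)/2}\Big/\binom D{\lfloor D/2\rfloor}.$$
Thus $\lambda^+\ge\lambda^-$ where $w>0$, and $\lambda^+\le\lambda^-$ elsewhere.

Changing a uniformly chosen $+1$ of the block to $-1$ couples the two laws, and it lowers $w$ by $0$ or $2$. So their total variation distance is at most $\lambda^+(w\in\{1,2\})$. By parity, only one of these two values of $w$ can occur. Since $\binom j{\lfloor j/2\rfloor}=\Theta(2^j/\sqrt{j+1})$,
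$$\mathrm{TV}(\lambda^+,\lambda^-)\le\binom h{\lfloor h/2\rfloor}\binom{D-h}{\lfloor (D-h)/2\rfloor}\Big/\binom D{\lfloor D/2\rfloor}=O\Big(\frac1{\sqrt{h+1}}\Big). \tag{10}$$

**Most blocks have many hidden nodes.** Let $\theta$ be the probability that a given node of $K$ is hidden, and let $j=\lfloor\varepsilon\sqrt{p(1-p)}\rfloor$. Consider the event that the node has exactly $j$ flipped and $j$ correct measurements, all leading outside $K$. For large $\Delta$ we have $|K|+2j\le2\gamma n$, so this event gives
$$\theta\ge\frac{\big((1-2\gamma)n\big)^{2j}}{j!^2}\Big(\frac\varepsilon n\Big)^{2j}\big(p(1-p)\big)^j\Big(1-\frac\varepsilon n\Big)^n\ge e^{-4\gamma\varepsilon}\Big(\frac{j^j}{j!}\Big)^2e^{-\varepsilon-1}.$$
By Stirling's formula, $\theta=\Omega\big(e^{-(I+4\gamma)\varepsilon}/(1+\varepsilon)\big)$. Moreover $(I+4\gamma)\varepsilon\le(1-\xi/2)\log\Delta$. Hence $\mathbb Eh\ge\gamma D\theta\ge\Delta^{\xi/3}$ for large $\Delta$.

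Two nodes of $K$ are both hidden with probability $\theta^2/(1-\varepsilon/n)$. Chebyshev's inequality then gives
$$P(h<\tfrac12\mathbb Eh)\le4/\mathbb Eh+8\varepsilon/n=O(\Delta^{-\xi/3}).$$
By (10), each term on the right of (9) is $O(\Delta^{-\xi/6})$. This is at most $\Delta^{-\xi/7}$ for large $\Delta$. ∎

**Theorem 2.** *Fix $p\in(0,\frac12)$ and $\xi\in(0,1]$, and let $\varepsilon\le(1-\xi)(\log\Delta)/I$. Consider algorithms that, in the zero-temperature model, output a maximizer with probability at least $\frac12$ for every score (1) of maximum degree at most $\Delta$.*

1. *Under randomized ETH, for every sufficiently large constant $\Delta$, no such algorithm runs in time $2^{o(n)}$.*
2. *If $\Delta=\lfloor n^a\rfloor$ for a fixed $a\in(0,1)$, no such algorithm runs in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.*

*The same conclusions hold for samplers with $\mathbb E\,\mathrm{TV}(\hat\nu,\nu)\le\frac12$.*

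*Proof.* Apply the algorithm to (8). In the zero-temperature model, the law of $A$ is a mixture of the $P_\sigma$ over maximum cuts $\sigma$. So the algorithm succeeds with probability at least $\frac12$ under some $P_\sigma$.

Let $\beta$ be its success probability under $\bar P$. Data processing gives
$$\mathrm{KL}(P_\sigma\|\bar P)\ge\tfrac12\log(1/\beta)-\log2 .$$
By Lemma 4, $\beta\ge\frac14\exp(-2n_0\Delta^{-\xi/7})$.

Now run the algorithm on $O(\exp(2n_0\Delta^{-\xi/7}))$ independent samples from $\bar P$, and keep the output of highest score. With probability at least $\frac23$, its block sums form a maximum cut of $\Gamma$.

For part 1, take $n=n_0\Delta$ with $\Delta$ so large that $2\Delta^{-\xi/7}<c_0/2$. The total time is then $O(e^{c_0n_0})$, which contradicts ETH. For part 2, take $n$ to be a large fixed power of $n_0$, so that $n\ge n_0\Delta$ and $n_0\Delta^{-\xi/7}\le1$. The reduction then runs in polynomial time, and the value of its cut can be checked.

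Finally, $\nu$ is supported on maximizers. A sampler with the stated accuracy therefore outputs one with probability at least $\frac12$. ∎

## 5 Examples of Exact Recovery

In this section $\varepsilon$ and $\Delta$ are as in Theorem 1. The proofs are in Appendix A.2. The first example makes no assumption on how the errors in $X$ arise.

**Corollary 1 (Arbitrary errors).** *Let $X$ be any symmetric rational matrix supported on $G$, fixed before the perturbation is drawn. Suppose that $\pm y^*$ are the only maximizers of $y^\top Xy$. Then $y^*$ can be recovered up to sign in polynomial time, with probability $1-O(n^{-k})$.*

The second example is the generative model of Globerson et al. (2015). There one observes $y_u^*y_v^*$ on each edge of $G$ and $y_v^*$ at each node, with independent sign flips at known rates.

**Corollary 2 (Independent noise).** *In that model, with the perturbation added, there is a polynomial-time estimator whose probability of exact recovery, for every $y^*$, is at least the minimax optimum minus $O(n^{-k})$. There is also one whose expected fraction of wrong labels is at most the minimax optimum plus $O(n^{-k})$.*

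For grids of any fixed dimension, and for all other graphs of bounded degree, both corollaries need only a constant $\varepsilon$. For graphs of polylogarithmic degree they need $\varepsilon=O(\log\log n)$, compared with $\log^8n$ in Bello and Honorio (2019). In both cases the added graph has many isolated nodes, so exact recovery must use the information in $G$.

## 6 Concluding Remarks

Random measurements make inference tractable in all binary Markov random fields of degree $\Delta$ at average degree $(\log\Delta)/I$, and no smaller leading constant suffices. Both halves of the proof turn on the quantity $\Delta e^{-I\varepsilon}$, which is roughly the number of neighbors of a node that the measurements leave undecided. When it is small, disagreements between plausible labelings stay confined to small clusters. When it is large, the undecided nodes can conceal a hard instance.

The lower bound uses worst-case scores with many maximizers. It shows that the threshold is sharp for posterior sampling and for finding a maximizer. It does not show that Corollaries 1 and 2 need this many edges, and the threshold under a promise of uniqueness remains open. The polynomial in Theorem 1 also has high degree, and it would be useful to reach the same threshold with a practical algorithm.

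## References

Abbe, E., Bandeira, A. S., Bracher, A. and Singer, A. (2014). Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. *IEEE Trans. Network Science and Engineering* 1.

Abbe, E., Bandeira, A. S. and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Information Theory* 62.

Bello, K. and Honorio, J. (2019). Exact inference in structured prediction. *NeurIPS*.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152.

Cho, M. and Sun, X. (2023). Bootstrap, Markov chain concentration, and LP/SDP hierarchy for the lattice Ising model. *JHEP*.

Cohen-Addad, V., d'Orsi, T., Gupta, A., Lee, E. and Panigrahi, D. (2024). Max-Cut with ε-accurate predictions. arXiv:2402.18263.

El Alaoui, A. (2021). Efficient $\mathbb Z_2$ synchronization on $\mathbb Z^d$ under symmetry-preserving side information. arXiv:2106.02111.

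Ghoshal, S., Makarychev, K. and Makarychev, Y. (2024). Constraint satisfaction problems with advice. arXiv:2403.02212.

Globerson, A., Roughgarden, T., Sontag, D. and Yildirim, C. (2015). How hard is inference for structured prediction? *ICML*.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.

Hajek, B., Wu, Y. and Xu, J. (2016). Achieving exact cluster recovery threshold via semidefinite programming: extensions. *IEEE Trans. Information Theory* 62.

Helmuth, T., Perkins, W. and Petti, S. (2023). Approximation algorithms for the random field Ising model. *SIAM J. Discrete Math.* 37.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

Ishai, Y., Sahai, A. and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. *CRYPTO*.

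Krivelevich, M., Reichman, D. and Samotij, W. (2015). Smoothed analysis on connected graphs. *SIAM J. Discrete Math.* 29.

Makarychev, K., Makarychev, Y. and Vijayaraghavan, A. (2014). Bilu–Linial stable instances of Max Cut and Minimum Multiway Cut. *SODA*.

Moitra, A. (2019). Approximate counting, the Lovász local lemma, and inference in graphical models. *J. ACM* 66.

Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43.

Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.

Wainwright, M. J. and Jordan, M. I. (2008). Graphical models, exponential families, and variational inference. *Found. Trends Machine Learning* 1.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC*.

Zhang, Y. F. and Gopalakrishnan, S. (2025). Stability of mixed-state phases under weak decoherence. Preprint.

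Zheng, V. and Honorio, J. (2026). Provable guarantees for spectral structured prediction. arXiv:2609.18527.

## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 1

Condition on $y^*$, assume $\varepsilon_1\ge1$, and let $Z=A^{(1)}-\mathbb EA^{(1)}$. For $x,x'\in\{\pm1\}^n$, the quantity $x^\top Zx'$ is a sum of independent centered terms. Each is bounded by $4$, and their total variance is at most $2\varepsilon_1n$. By Bernstein's inequality, the sum exceeds $12\sqrt{\varepsilon_1}\,n$ with probability at most $e^{-4n}$. So with probability at least $1-e^{-n}$, this happens for no pair $x,x'$.

On that event, Grothendieck's inequality, whose constant is less than $2$, gives $|\langle Z,Y\rangle|\le24\sqrt{\varepsilon_1}\,n$ for every $Y\succeq0$ with unit diagonal. Compute such a matrix $\hat Y$ that maximizes $\langle A^{(1)},Y\rangle$ to within an additive $1$. Comparing it with $y^*y^{*\top}$ gives
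$$\frac{\varepsilon_1(1-2p)}n\big(n^2-y^{*\top}\hat Yy^*\big)\le49\sqrt{\varepsilon_1}\,n .$$
Since $|\hat Y_{ij}|\le1$, this says that $\|\hat Y-y^*y^{*\top}\|_1\le\kappa n^2$ in the entrywise norm, where $\kappa=49/((1-2p)\sqrt{\varepsilon_1})$.

Among the sign vectors of the rows of $\hat Y$, let $g$ minimize $\|\hat Y-gg^\top\|_1$. Some row has a sign vector within Hamming distance $\kappa n$ of $\pm y^*$, so the minimum is at most $5\kappa n^2$. Hence $\|gg^\top-y^*y^{*\top}\|_1\le6\kappa n^2$.

If $g$ is at distance $h\le n/2$ from the nearer of $\pm y^*$, this norm equals $4h(n-h)\ge2hn$. So $h\le3\kappa n$, and it suffices to choose $\varepsilon_1$ with $3\kappa\le\eta$. ∎

### A.2 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 at zero temperature. The posterior is supported on $\{\pm y^*\}$, and the law of $A$ is the same for both signs.

For Corollary 2, draw a uniform sign for each node and multiply every observation by the signs of the nodes it involves. Undo this change on the output. The transformed ground truth is uniform, so the performance for each fixed $y^*$ equals the performance under the uniform prior. It therefore suffices to compete with the Bayes estimator for that prior.

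Given the observations on $G$, the ground truth has a law proportional to $e^f$ for a score of the form (1), so Theorem 1 applies. Draw $m=n^{2k}$ independent outputs, and write $\tau=\mathrm{TV}(\hat\nu,\nu)$.

For exact recovery, return the sample of largest posterior weight. With $\rho=\max_y\nu(y)$, the loss against the Bayes estimator is at most
$$\mathbb E\big[\rho\,e^{-m(\rho-\tau)_+}\big]\le\mathbb E\tau+1/m .$$

For Hamming error, return the coordinatewise majority of the samples. The excess error at a node is at most twice the expected error of its empirical marginal, which gives $2\,\mathbb E\tau+m^{-1/2}$. Both bounds are $O(n^{-k})$. ∎
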